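# Underactuated and Under Attack? Count the Exposed Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a node of a linear network loses control over some actuators, Bouvier, Nandanoori and Ornik showed that the healthy nodes can still be driven to zero if they are fully actuated and a small-gain condition holds. For underactuated nodes they obtained only a bound. We determine how far full actuation can be weakened. We consider causal controllers and networks that are controllable by their remaining actuators and have no eigenvalue with positive real part. Finitely many rank computations then decide between two alternatives. Either a feedback makes the healthy state reach zero, at a time that may depend on the attack, against all attacks below some positive amplitude. Or attacks of arbitrarily small amplitude can keep it from ever reaching zero. In a class of single-link networks with $m$ healthy states, $p$ actuators and link of relative degree $r$, the first alternative holds generically if and only if $m\le p(r+2)+1$. The linearized swing model of the IEEE 39-bus system with generator 39 lost falls under the second.

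## 1 Introduction

Power grids and other large infrastructures have far fewer actuators than states. Resilience theory asks what these actuators can achieve once some of them produce arbitrary bounded inputs [1, 2]. Theorem 4 of [1] brings the healthy part of a network to zero, but it needs one independent actuator per healthy state. With fewer actuators, Proposition 10 of [1] only bounds that state. This leaves open whether the loss comes from the method or from the network.

The question is a linear pursuit game whose target is a subspace. Pontryagin's direct method gives capture when the pursuer can cancel the evader's effect on the terminal miss [3, 4]. Related conditions appear in max-min controllability [5] and in linearized missile endgames [6]. On the other side, Pontryagin and Mishchenko proved evasion when the evader has an advantage in two directions [7, 8]. Their sufficient condition has many extensions, such as [9–11].

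Between these results lie the games where the attacker acts faster than the controller in exactly one direction. We show that both outcomes occur there, and we separate them. To our knowledge the resulting criterion is new, although we have not examined all the Russian-language literature on evasion. We claim no novelty for the case where the attacker has no faster direction, and Proposition 2 adapts the maneuver of [7, 8].

We make three contributions.

1. We prove a *lower bound*. If a rank test fails, no causal controller reaches zero against all attacks of any given positive amplitude, even if it reads the attack in real time.
2. We prove the *converse* for controllable networks with no eigenvalue of positive real part, using state measurements only. For these networks and weak attacks, this settles the stabilizability question in Problem 3 of [1]. When the spectrum is imaginary it also settles Problem 4.
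3. We derive a *sharp actuator count* for a class of generic single-link networks. If the malfunctioning node is scalar, $m$ healthy states need $\lceil (m-1)/3\rceil$ actuators rather than $m$.

Section 2 states our problems and Section 3 introduces the test. Section 4 proves that it is exact. Section 5 treats three examples, and the Appendix contains supporting lemmata.

*Notation:* For a subspace $L$, $L^\perp$ is the space of row vectors vanishing on $L$, and $A^{-1}L$ is its preimage under $A$. The letter $K$ denotes positive constants that may change from line to line.

## 2 Network preliminaries

We write the malfunctioning network of [1] as

$$\dot X=AX+Bu+Cw,\qquad X=(\chi,x_N)\in\mathbb R^n,\qquad \chi=\Pi X\in\mathbb R^m. \tag{1}$$

Here $A$ includes the couplings and is called $A+D$ in [1]. The healthy nodes have state $\chi$. The lost actuators belong to node $N$, so $\Pi C=0$. Inputs are measurable, with $\|u(t)\|_\infty\le1$ and $\|w(t)\|_\infty\le\varepsilon$. The *amplitude* $\varepsilon$ is the range of the lost actuators relative to the remaining ones.

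**Definition 1.** A *causal controller* for an initial state $X_0$ is a map $w\mapsto u$ such that, for every $t$, the restriction of $w$ to $[0,t]$ determines that of $u$, up to null sets.

Such a controller may use the state and the current value $w(t)$.

**Definition 2.** A goal $\chi_g$ is *$\varepsilon$-reachable* from $X_0$ if some causal controller ensures that, for each attack of amplitude at most $\varepsilon$, there is a time $T$ with $\chi(T)=\chi_g$. The healthy part is *$\varepsilon$-stabilizable* (resp. *$\varepsilon$-resilient*) if $0$ (resp. every goal) is $\varepsilon$-reachable from every $X_0$.

For $\varepsilon=1$ this is Definition 5 of [1], with the real-time information pattern of that paper made explicit. As there, the goal must be reached but need not be held. Our positive results assume

$$(A,B)\ \text{is controllable and}\ \operatorname{Re}\lambda(A)\le0. \tag{H}$$

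**Problem 1.** When is the healthy part $\varepsilon$-stabilizable for some $\varepsilon>0$?

**Problem 2.** When is it $\varepsilon$-resilient for some $\varepsilon>0$?

## 3 Exposure of a network

### 3.1 Background results

Under (H), every state can be steered to $0$ in finite time when $w=0$, using arbitrarily small controls. If moreover $\operatorname{Re}\lambda(A)=0$, every state can also be reached from $0$ with such controls [12].

Let $M=\ker\Pi$ and

$$\mathcal B_k=\operatorname{Im}[B,\dots,A^{k-1}B],\qquad \mathcal C_k=\operatorname{Im}[C,\dots,A^{k-1}C].$$

The relative degrees of a row vector $\ell$ are

$$a(\ell)=\min\{k\ge1:\ell A^{k-1}B\ne0\},\qquad b(\ell)=\min\{k\ge1:\ell A^{k-1}C\ne0\}.$$

Each is infinite or at most $n$. We call $\ell$ *exposed* if $b(\ell)<a(\ell)$.

By Lemma 1, every space $L^\perp$ has an *adapted basis* $(\ell_i)$. With $a_i=a(\ell_i)$ and $b_i=b(\ell_i)$, this means that

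$$a\Big(\sum\lambda_i\ell_i\Big)=\min_{\lambda_i\ne0}a_i,\qquad b\Big(\sum\lambda_i\ell_i\Big)=\min_{\lambda_i\ne0}b_i. \tag{2}$$

In particular, basis rows sharing a finite value of $a_i$ have linearly independent leading coefficients $\ell_iA^{a_i-1}B$. The same holds for $b_i$ and $C$.

### 3.2 The exposure test

Define

$$\beta=\min\{k:\mathcal C_k\not\subseteq M+\mathcal B_k\}.$$

This is the least $b(\ell)$ among the exposed rows of $M^\perp$, and $\beta=\infty$ if there are none. Since $\Pi C=0$, we have $\beta\ge2$.

If $\beta<\infty$, set $\mathcal E=\mathcal B_\beta+\mathcal C_\beta$ and run the invariant subspace algorithm [13]:

$$M_0=M,\qquad M_{i+1}=M\cap A^{-1}(M_i+\mathcal E).$$

The sequence decreases to $M^*=M_n$, the largest subspace of $M$ with $AM^*\subseteq M^*+\mathcal E$. Pick any $v\in\mathcal C_\beta\setminus(M+\mathcal B_\beta)$. The *exposure test* is

$$\mathcal C_k\subseteq M^*+\mathcal B_k+\mathbb Rv\quad\text{for all }k\ge1. \tag{E}$$

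By the Cayley–Hamilton theorem, checking $k\le n$ suffices.

**Proposition 1.** *Let $\beta<\infty$ and take an adapted basis of $(M^*)^\perp$.*

*(a) Every exposed row $\ell\in(M^*)^\perp$ has $b(\ell)\ge\beta$.*

*(b) The basis contains an exposed row $\ell_0$ with $b_0=\beta$. Condition (E) holds if and only if it contains no other exposed row.*

*(c) There is $Z\in M^*$ with $\ell_0AZ\ne0$.*

*Proof.* (a) Since $M^*=M\cap A^{-1}(M^*+\mathcal E)$, we can write $\ell=\ell'+\ell''A$ with $\ell'\in M^\perp$ and $\ell''\in\mathcal E^\perp$. Let $k<\beta$, so that $\ell''A$ vanishes on $\mathcal B_k+\mathcal C_k$. If $\ell$ vanishes on $\mathcal B_k$, so does $\ell'$. By definition of $\beta$, $\ell'$ then vanishes on $\mathcal C_k$, and so does $\ell$. Hence $b(\ell)=k<a(\ell)$ is impossible.

(b) Work modulo $M^*$, with the dual basis $(e_i)$. By (2), $\mathcal B_k$ is spanned by the $e_i$ with $a_i\le k$, and $\mathcal C_k$ by those with $b_i\le k$. As $v\in\mathcal C_\beta\setminus\mathcal B_\beta$, some index, say $0$, satisfies $b_0\le\beta<a_0$. By (a), $b_0=\beta$.

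If no other row is exposed, then $v$ is a nonzero multiple of $e_0$ modulo $\mathcal B_\beta$, and (E) follows. Conversely, (E) at $k=\beta$ gives $v\in\mathcal B_\beta+\mathbb Re_0$. For another exposed row $\ell_i$, (E) at $k=b_i\ge\beta$ would give $e_i\in\mathcal B_{b_i}+\mathbb Re_0$. This contradicts $a_i>b_i$.

(c) Since $\beta\ge2$, the row $\ell_0A$ is exposed with $b(\ell_0A)=\beta-1$. By (a), it does not vanish on $M^*$. ∎

To a goal $\chi_g$ we associate the decreasing sets

$$\mathcal T_0=\{X:\Pi X=\chi_g\},\qquad \mathcal T_{i+1}=\{X\in\mathcal T_0:AX\in M_i+\mathcal E\},\qquad \mathcal T^*=\mathcal T_{n+1}.$$

Each $\mathcal T_i$ is empty or a translate of $M_i$. For $\chi_g=0$ we have $\mathcal T^*=M^*$.

## 4 Stabilizability of underactuated networks

### 4.1 Attacks of arbitrarily small amplitude

This subsection does not use (H). An *attack rule* of period $\theta$, with $1/\theta\in\mathbb N$, acts at the sampling times $t\in\theta\mathbb N$. It chooses $w$ on $[t,t+\theta)$ from $X_0$ and the restriction of $u$ to $[0,t]$. In particular it knows $X(t)$.

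**Definition 3.** An affine subspace $\mathcal T$ is *avoidable* if, for all $\varepsilon\in(0,1]$ and $X_0\notin\mathcal T$, there are $\delta>0$ and a rule of amplitude at most $\varepsilon$ ensuring $\operatorname{dist}(X(t),\mathcal T)\ge\delta$ on $[0,1]$ for every admissible signal $u$. The empty set is avoidable.

Against a causal controller, a rule determines $w$ and $u$ one sampling interval at a time. Restarting at every integer time then keeps $X$ out of $\mathcal T$ forever.

On $[0,1]$, all trajectories from $X_0$ are uniformly bounded and $K$-Lipschitz. It therefore suffices to find $c>0$ such that, at every sampling time $t$,

$$\operatorname{dist}(X(t+s),\mathcal T)\ge c\,s^{n+1}\quad\text{for }0<s\le\theta. \tag{3}$$

Indeed, the distance at sampling times is then at least $d=\min\{\operatorname{dist}(X_0,\mathcal T),c\,\theta^{n+1}\}$. Between them it is at least $\max\{d-Ks,\,c\,s^{n+1}\}$, which has a positive minimum.

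For an exposed row $\ell$ with $b=b(\ell)$ and $h=\ell A^{b-1}C$, variation of constants gives

$$\ell X(t+s)=\ell e^{As}X(t)+\int_0^s\frac{(s-\sigma)^{b-1}}{(b-1)!}\,h\,w(t+\sigma)\,d\sigma+O(s^{b+1}), \tag{4}$$

uniformly in the inputs. The whole effect of $u$ lies in the remainder.

**Proposition 2.** *Let $\ell_1,\ell_2\in L^\perp$ be exposed, with $b_i=b(\ell_i)$ and $h_i=\ell_iA^{b_i-1}C$. If $b_1\ne b_2$, or if $h_1,h_2$ are linearly independent, then every translate $X^\circ+L$ is avoidable.*

*Proof.* Let $\omega_b=\prod_{k=1}^b\frac{2k}{2k+1}$, which strictly decreases with $b$. We choose $q_1,q_2$ so that the $2\times2$ matrix $G$ with rows $(h_iq_1,\ \omega_{b_i}h_iq_2)$ is invertible. If the $h_i$ are independent, take $h_iq_k=\delta_{ik}$. Otherwise take $q_1=q_2$ outside both kernels.

At a sampling time $t$, play

$$w(t+s)=\alpha_1q_1+\alpha_2\sqrt s\,q_2,\qquad\alpha\in[0,\rho]^2,$$

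where $\rho>0$ is small enough to respect the amplitude. Put $y_i(s)=b_i!\,s^{-b_i}\ell_i(X(t+s)-X^\circ)$. Expanding the free response in (4) to order $b_i$ and evaluating the integral gives

$$y(s)=f(1/s)+G\operatorname{diag}(1,\sqrt s)\,\alpha+O(s).$$

Here $f$ is a polynomial curve of degree at most $n$ determined by $X(t)$. Hence

$$\operatorname{diag}(1,s^{-1/2})\,G^{-1}y(s)=\alpha-\phi(s^{-1/2})+O(\sqrt s),$$

where $\phi$ is a polynomial curve of degree at most $2n+1$, known at time $t$.

By Lemma 2, we can choose $\alpha$ at distance at least $\rho/(16n+10)$ from this curve. For small $\theta$, independent of $t$, the remainder is at most half that distance. Then $\|y(s)\|\ge c\sqrt s$ on $(0,\theta]$ for a fixed $c>0$, which yields (3). ∎

One exposed row is not enough for this maneuver. It does suffice to dodge the goal wherever the free velocity $AX$ leaves $M_i+\mathcal E$.

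**Proposition 3.** *Let $\beta<\infty$. If $\mathcal T_{i+1}$ is avoidable, so is $\mathcal T_i$.*

*Proof.* We may assume $\mathcal T_i=X^\circ+M_i$. Let $X_0\notin\mathcal T_i$. Take a rule $w'$ of amplitude $\varepsilon/2$ that keeps a distance $2\delta$ from $\mathcal T_{i+1}$. We play $w=w'+w''$, where the amplitude $\varepsilon''\in(0,\varepsilon/2]$ of $w''$ is so small that it moves the state by at most $\delta$ on $[0,1]$. Since $w'$ depends only on $X_0$ and $u$, linearity keeps the state in a fixed compact set disjoint from $\mathcal T_{i+1}$.

Let the rows of $H$ span $(M_i+\mathcal E)^\perp$, so that $\mathcal T_{i+1}=\{X\in\mathcal T_i:HAX=0\}$. By compactness there is $\kappa>0$ such that, along all trajectories,

$$\max\{\operatorname{dist}(X,\mathcal T_i),\ \|HAX\|_\infty\}\ge2\kappa.$$

Choose a small period $\theta$ dividing that of $w'$, and let $t$ be a sampling time. If $\operatorname{dist}(X(t),\mathcal T_i)\ge2\kappa$, play $w''=0$. The distance then stays above $\kappa$ until $t+\theta$.

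Otherwise some row $\ell$ of $H$ has $|\ell AX(t)|\ge2\kappa$. The function $f(s)=\ell(e^{As}X(t)-X^\circ)$ satisfies $|f'|\ge\kappa$ on $[0,\theta]$. If $s^*$ minimizes $|f|$ there, then $|f(s)|\ge\kappa|s-s^*|$. Both relative degrees of $\ell$ exceed $\beta$, so

$$|\ell(X(t+s)-X^\circ)|\ge\kappa|s-s^*|-Ks^{\beta+1}. \tag{5}$$

Fix an exposed row $\ell'\in M^\perp$ with $b(\ell')=\beta$, and a vector $q$ with $\|q\|_\infty=1$ and $\ell'A^{\beta-1}Cq>0$. Let $g(s)$ be the value that $\ell'(X(t+s)-X^\circ)$ would take if $u$ and $w''$ vanished after time $t$. This function is $K$-Lipschitz. It is known at time $t$, because $w'$ is already fixed on $[t,t+\theta)$.

Play $w''=\pm\varepsilon''q$ with the sign of $g(s^*)$, choosing either sign if $g(s^*)=0$. By (4), for a fixed $c>0$,

$$|\ell'(X(t+s)-X^\circ)|\ge c\,s^\beta-K|s-s^*|-Ks^{\beta+1}. \tag{6}$$

Adding $K/\kappa$ times (5) to (6) cancels the terms in $|s-s^*|$. For small $\theta$, the resulting right-hand side is at least $c\,s^\beta/2$. Both $\ell$ and $\ell'$ vanish on $M_i$, so (3) follows. ∎

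### 4.2 Reaching the goal

We now assume that $(A,B)$ is controllable and that $\beta=\infty$ or (E) holds. Put $L=M$ in the first case and $L=M^*$ in the second.

An adapted basis of $L^\perp$ consists of rows $\ell_1,\dots,\ell_q$ with $a_i\le b_i$, together with $\ell_0$ if $\beta<\infty$. Controllability gives $a_i\le n$. Set $c_i=\min\{a_i,b_i\}$, so that $c_0=\beta$ and $c_i=a_i$ for $i\ge1$.

Fix $\kappa>0$. If $\beta<\infty$, we call $X^*$ an *aim point* when

$$AX^*\in M^*+\mathcal E\qquad\text{and}\qquad|\ell_0AX^*|\ge\kappa R,\quad\text{where }R=1+\|X^*\|. \tag{7}$$

If $\beta=\infty$, every state is an aim point.

**Proposition 4.** *There are $\tau_0\in(0,1]$ and $\rho,\varepsilon_0>0$ with the following property. If $X^*$ is an aim point and $\|e^{A\tau_0}X(t)-X^*\|\le\rho$, a sampled state feedback brings $X$ to $X^*+L$ in finite time against all attacks of amplitude at most $\varepsilon_0$. If $\beta=\infty$, it does so at time $t+\tau_0$.*

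*Proof.* The controller works in stages. At the start $t$ of a stage it holds a time-to-go $\tau\le\tau_0$. It computes the predicted state $Y=e^{A\tau}X(t)$ and the error $E=Y-X^*$. We maintain

$$|\ell_iE|\le\eta\,\tau^{c_i}\quad\text{for all basis rows},\qquad\|E\|\le\rho_1. \tag{8}$$

The constants $\eta,\rho_1\le1$ are chosen below. The constants $K$ depend only on the network, the basis and $\kappa$.

*Step 1: change the arrival time.* If $\beta=\infty$, put $\sigma=0$ and $E'=E$. Otherwise, the derivative of $\sigma\mapsto\ell_0e^{A\sigma}Y$ differs from $\ell_0AX^*$ by at most $K(\|E\|+R|\sigma|)$. Fix $\rho_1$ so that this is at most $\kappa R/2$ whenever $\|E\|,|\sigma|\le\rho_1$.

Require $\eta\le\kappa/4$ and $\tau_0\le\rho_1$. By (7) and (8), there is $\sigma$ such that $E'=e^{A\sigma}Y-X^*$ satisfies

$$\ell_0E'=0,\qquad|\sigma|\le\frac{2\eta\,\tau^\beta}{\kappa R}\le\frac\tau2. \tag{9}$$

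We claim that

$$|\ell_iE'|\le K\eta\,\tau^{a_i}\quad\text{for }i\ge1. \tag{10}$$

Let $k=\max\{a_i-\beta,0\}$ and $1\le j\le k$. The row $\ell_iA^{j-1}$ vanishes on $\mathcal B_{a_i-j}+\mathcal C_{a_i-j}$, which contains $\mathcal E$. If it also vanishes on $M^*$, then it vanishes on $AM^*$ and on $AX^*$. By induction on $j$, we get $\ell_iA^j\in(M^*)^\perp$ and $\ell_iA^jX^*=0$.

Both relative degrees of $\ell_iA^j$ are at least $a_i-j$. By (2), it is a combination of basis rows $\ell_l$ with $c_l\ge a_i-j$. Hence (8) gives

$$|\ell_iA^jY|=|\ell_iA^jE|\le K\eta\,\tau^{a_i-j}.$$

Taylor's formula and (9) now yield

$$|\ell_iE'|\le|\ell_iE|+\sum_{j=1}^k|\sigma|^j|\ell_iA^jY|+KR|\sigma|^{k+1}\le K\eta\,(\tau^{a_i}+\tau^{\beta+k}).$$

This proves (10), since $\beta+k\ge a_i$.

*Step 2: correct the other directions.* Put $\tau'=\tau+\sigma\in[\tau/2,3\tau/2]$. For small $\tau_0$, Lemma 3 and (10) provide a control of amplitude at most $K\eta$ such that

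$$\int_0^{\tau'/2}\ell_ie^{A(\tau'-s)}Bu(t+s)\,ds=-\ell_iE'\quad\text{for }i\ge1.$$

Fix $\eta$ small enough to make this control admissible, and apply it for a time $\tau'/2$. The next stage has time-to-go $\tau''=\tau'/2\in[\tau/4,3\tau/4]$ and error

$$E''=E'+\int_0^{\tau'/2}e^{A(\tau'-s)}\big(Bu(t+s)+Cw(t+s)\big)\,ds.$$

Using $b_i\ge a_i$ for $i\ge1$, and $a_0>\beta$, we obtain

$$|\ell_iE''|\le K\varepsilon_0\tau^{a_i}\ \ (i\ge1),\qquad|\ell_0E''|\le K(\varepsilon_0+\tau)\tau^\beta,\qquad\|E''-E\|\le K\tau.$$

*Step 3: iterate.* Choose $\varepsilon_0$ and $\tau_0$ so that $K(\varepsilon_0+\tau_0)\le4^{-n}\eta$ and $4K\tau_0\le\rho_1/2$. Choose $\rho\le\rho_1/2$ so that (8) holds initially. The first inequality preserves the first part of (8). The second preserves $\|E\|\le\rho_1$, because the times-to-go sum to at most $4\tau_0$.

The stages accumulate at a finite time $T$, and the predicted states converge to $X(T)$. Letting $\tau\to0$ in (8) gives $X(T)-X^*\in L$. If $\beta=\infty$, the arrival time is never changed. ∎

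### 4.3 The dichotomy

We can now solve Problem 1.

**Theorem 1.**

*(a) Suppose $\beta<\infty$ and (E) fails. For every $\varepsilon>0$, every $X_0$ with $\Pi X_0\ne0$ and every causal controller, some attack of amplitude at most $\varepsilon$ keeps $\chi(t)\ne0$ for all $t\ge0$.*

*(b) Suppose (H) holds, and $\beta=\infty$ or (E) holds. Then the healthy part is $\varepsilon$-stabilizable for some $\varepsilon>0$, by a controller that only samples the state.*

*(c) Under (H), it is $\varepsilon$-stabilizable for some $\varepsilon>0$ with a time $T$ independent of the attack if and only if $\beta=\infty$.*

*Proof.* (a) By Proposition 1, an adapted basis of $(M^*)^\perp$ has two exposed rows. By (2), they satisfy the hypothesis of Proposition 2. Thus $\mathcal T^*=M^*$ is avoidable. Repeated use of Proposition 3 shows that $M$ is avoidable.

(b) If $\beta=\infty$, take $X^*=0$. Otherwise take a small nonzero multiple of the vector $Z$ of Proposition 1(c), which satisfies (7) for some $\kappa>0$. For small $\varepsilon$, Lemma 4 brings the state close enough to $e^{-A\tau_0}X^*$ for Proposition 4 to apply. Finally, $X^*+L\subseteq M$.

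(c) For $\beta=\infty$, the construction in (b) has a fixed arrival time. For $\beta<\infty$, take $\ell'$ and $q$ as in Proposition 3, and fix $T>0$. Play $w=0$ until $T-s$, then play $\pm\varepsilon q$ with the sign of $\ell'e^{As}X(T-s)$. By (4), $\ell'X(T)\ne0$ for small $s$. ∎

The reason for the threshold is that the arrival time is one additional control variable. It absorbs the error in one exposed direction, and cannot do so in two. A change of arrival time moves the predicted state along $AX$. That motion must avoid the directions that the actuators are too slow to repair, which restricts arrivals to $M^*$. Enforcing this restriction may itself reveal a second exposed direction.

The same tools solve Problem 2.

**Theorem 2.** *Let $(A,B)$ be controllable with $\operatorname{Re}\lambda(A)=0$. The healthy part is $\varepsilon$-resilient for some $\varepsilon>0$ if and only if either $\beta=\infty$, or (E) holds together with*

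$$\Pi\big(A^{-1}(M^*+\mathcal E)\big)=\mathbb R^m. \tag{G}$$

*Proof.* Let $\beta<\infty$. Theorem 1(a) shows that (E) is necessary. If (G) fails, some goal has $\mathcal T^*=\emptyset$, and Proposition 3 makes its set $\mathcal T_0$ avoidable.

Conversely, assume (E) and (G), and put $\kappa=|\ell_0AZ|/(2\|Z\|)$. For any goal, pick $X^\circ\in\mathcal T^*$. Then $X^*=X^\circ+\lambda Z$ satisfies (7) for large $\lambda$. If $\beta=\infty$, pick any $X^*\in\mathcal T_0$. In both cases Lemma 4 and Proposition 4 conclude, with an amplitude independent of the goal. ∎

**Remark 1.** Theorem 1 extends to games (1) with $\Pi C\ne0$ if we add to (E) the condition $AM^*\not\subseteq M^*+\mathcal B_\beta$. We used $\Pi C=0$ only for Proposition 1(c). Under (E), that statement is equivalent to the added condition, because $(M^*+\mathcal B_\beta)^\perp=\mathbb R\ell_0+(M^*+\mathcal E)^\perp$.

If it fails, then $\beta=1$ and $\ell_0A$ vanishes on $M^*$. Near $M^*$, the attack then dominates the right-hand side of $\frac{d}{dt}\ell_0X=\ell_0AX+\ell_0Cw$. Playing a constant attack that gives $\ell_0Cw$ the sign of $\ell_0X(t)$ yields (3). Hence $M^*$, and then $M$, is avoidable.

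### 4.4 Single-link networks

Suppose node $N$ has lost its only actuator and influences the network through one scalar output $cx_N$. Suppose also that its neighbors act on it through the channel of the lost actuator. Then

$$A=\begin{pmatrix}F&gc\\C_Nd&A_N\end{pmatrix},\qquad B=\begin{pmatrix}\hat B\\0\end{pmatrix},\qquad C=\begin{pmatrix}0\\C_N\end{pmatrix},$$

with columns $g,C_N$ and rows $c,d$. Let $\hat B$ have $p$ independent columns. Let $r$ be the least integer with $cA_N^{r-1}C_N\ne0$, assumed finite.

We call $(F,g)$ *generic* if the first $m$ columns of

$$[\hat B,\ F\hat B,\ \dots,\ F^r\hat B,\ g,\ F^{r+1}\hat B,\ Fg]$$

are independent, or all of them if there are fewer than $m$. This condition fails only on an algebraic set. That set is proper, because $g$ and $F$ can be defined column by column to extend $\hat B$ to a basis.

**Corollary 1.** *Let $(F,g)$ be generic and let (H) hold. The healthy part is $\varepsilon$-stabilizable for some $\varepsilon>0$ if and only if*

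$$m\le p(r+2)+1.$$

*The time can be made independent of the attack if and only if $m\le p(r+1)$. If moreover $\operatorname{Re}\lambda(A)=0$ and $F$ is invertible, the healthy part is $\varepsilon$-resilient for some $\varepsilon>0$ if and only if $m\le p(r+1)+1$.*

*Proof.* Block multiplication gives $\Pi A^jB=F^j\hat B$ for $j\le r$. The columns of $\Pi A^{r+1}B$ equal those of $F^{r+1}\hat B$ modulo $g$. Similarly,

$$\Pi\mathcal C_r=\{0\},\qquad\Pi\mathcal C_{r+1}=\mathbb Rg,\qquad\Pi\mathcal C_{r+2}=\operatorname{span}\{g,Fg\}.$$

If $m\le p(r+1)$, then $\Pi\mathcal B_{r+1}=\mathbb R^m$ and $\beta=\infty$. Otherwise $\beta=r+1$ and we can take $\Pi v=g$. Since $\Pi AM\subseteq\mathbb Rg$, we have $M^*=M$.

Condition (E) is automatic for $k\le r+1$. At $k=r+2$, it says that $Fg$ lies in the span of the $p(r+2)+1$ preceding columns. This holds exactly when these columns span $\mathbb R^m$, and then (E) holds for all larger $k$. Finally, (G) reads $\operatorname{Im}F\subseteq\operatorname{Im}[\hat B,\dots,F^r\hat B,g]$. Theorems 1 and 2 conclude. ∎

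## 5 Examples

In this section we identify a state variable with the row vector that reads it.

### 5.1 A path with one actuator

Arrange scalar nodes $\chi_1,\dots,\chi_m,x_N$ along a path. As in the academic examples of [1], take diagonal entries $-1$ and couplings $0.3$. Let $u$ act on $\chi_1$ and $w$ on $x_N$.

Hypothesis (H) holds, and $(a,b)=(i,\ m+2-i)$ for $\chi_i$. These rows form an adapted basis, and $\lceil m/2\rceil-1$ of them are exposed. For $m\ge3$ we have $M^*=M$.

Against weak attacks, one actuator thus stabilizes one or two healthy nodes at a fixed time. It stabilizes three or four at an attack-dependent time. With five or more, it tolerates no positive amplitude.

### 5.2 A hidden exposed direction

Let $x_N=(y_1,y_2,y_3)$ and $j\in\{2,3\}$. Consider

$$\dot\chi_1=u,\quad\dot\chi_2=\chi_1,\quad\dot\chi_3=\chi_2+y_j,\quad\dot\chi_4=\chi_3+y_1,$$

$$\dot y_1=\chi_4+w,\quad\dot y_2=y_1,\quad\dot y_3=y_2.$$

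The state matrix is unreduced Hessenberg, so the network is controllable. Subtracting $3I$ from it ensures (H) and changes neither the relative degrees nor $M^*$.

For both values of $j$, the only exposed healthy variable is $\chi_4$, and $\beta=2$. The row $\chi_3$ spans $(M+\mathcal E)^\perp$, so the algorithm adds $y_j$ to $M^\perp$.

For $j=2$ the algorithm then stops. The adapted basis $\chi_1,\chi_2,\chi_3,\chi_4-y_2,y_2$ has degrees $(1,\infty),(2,\infty),(3,3),(4,4),(6,2)$. Only one row is exposed, so weak attacks are tolerated.

For $j=3$, the added row $y_3$ has degrees $(7,3)$. It is a second exposed row, and Propositions 2 and 3 show that no positive amplitude is tolerated. Thus the algorithm cannot be omitted from the test. In this network, moving a link *farther* from the attacker destroys stabilizability.

### 5.3 The IEEE 39-bus system

Consider the linearized structure-preserving swing model [14] of this grid, with any nonzero line coefficients. Load buses have first-order angle dynamics. Generators have second-order dynamics and carry the inputs. As in [1], generator 39 is lost, and the healthy state contains the angle differences between the other buses.

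A load angle at graph distance $k$ from a generator has relative degree at least $k+2$ with respect to its input. Equality holds if the shortest path is unique and passes through loads.

Buses 9, 8 and 4 lie at distances 1, 2 and 4 from bus 39, the first two along the unique shortest path 39–9–8. All three lie at distance at least 3 from every other generator. Therefore

$$b(\delta_9-\delta_4)=3,\qquad b(\delta_8-\delta_4)=4,$$

while both rows have $a\ge5$. Proposition 2 applies with $L=M$.

Whatever the ratings of the nine remaining generators, an arbitrarily weak attack can keep a nonzero healthy state from ever reaching zero. For this model, no causal controller can improve boundedness to stabilization.

## 6 Conclusion

Under (H), full actuation can be weakened exactly to the condition that $\beta=\infty$ or (E) holds. Beyond that boundary, neither stronger actuators nor real-time readings of the attack allow the healthy state to be brought to zero.

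Our positive results are qualitative. They give a positive tolerable amplitude without optimizing it, and they use exact state samples that accumulate at the arrival time. Finding the optimal amplitude, and removing controllability from the positive results, are not addressed here.

## Appendix: Supporting lemmata

**Lemma 1.** *Every space $L^\perp$ has a basis satisfying (2).*

*Proof.* This is the standard fact that two flags share a basis. Let $U_i=L^\perp\cap\mathcal B_i^\perp$ and $V_j=L^\perp\cap\mathcal C_j^\perp$ for $0\le i,j\le n$, with $U_0=V_0=L^\perp$. Put $U_{n+1}=V_{n+1}=\{0\}$.

Choose a complement $Z_{ij}$ of $(U_{i+1}\cap V_j)+(U_i\cap V_{j+1})$ in $U_i\cap V_j$. By downward induction, $U_i\cap V_j=\sum_{i'\ge i,\,j'\ge j}Z_{i'j'}$. With $d_{ij}=\dim(U_i\cap V_j)$, we have

$$\dim Z_{ij}=d_{ij}-d_{i+1,j}-d_{i,j+1}+d_{i+1,j+1}.$$

These numbers sum to $d_{00}$, so the sum of the $Z_{ij}$ is direct. The union of their bases satisfies (2). ∎

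The next lemma is the square argument used in the evasion theory of [7, 8].

**Lemma 2.** *For every planar polynomial curve of degree at most $d$, some point of $[0,\rho]^2$ lies at distance at least $\rho/(8d+2)$ from it.*

*Proof.* Divide the square into $k^2$ equal cells, with $k=4d+1$. A nonconstant coordinate takes each of the $k+1$ grid values at most $d$ times. These crossings cut the parameter line into at most $2d(k+1)+1<k^2$ intervals. On each interval the curve meets at most one open cell. Take the center of a cell that it misses. ∎

**Lemma 3.** *Let $\ell_1,\dots,\ell_q$ belong to an adapted basis and have finite $a_i$. For all small $\tau$ and all $z\in\mathbb R^q$, some control of amplitude at most $K\|z\|$ satisfies*

$$\int_0^{\tau/2}\ell_ie^{A(\tau-s)}Bu(s)\,ds=\tau^{a_i}z_i\quad\text{for all }i.$$

*Proof.* With $\tau-s=\tau\xi$, the equations become $\int_{1/2}^1\Psi_\tau(\xi)\tilde u(\xi)\,d\xi=z$. Row $i$ of $\Psi_\tau$ is $\tau^{1-a_i}\ell_ie^{A\tau\xi}B$. As $\tau\to0$, it converges uniformly to $\xi^{a_i-1}\ell_iA^{a_i-1}B/(a_i-1)!$.

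By (2), these limits are linearly independent functions. Hence $W_\tau=\int_{1/2}^1\Psi_\tau\Psi_\tau^\top d\xi$ has a uniformly bounded inverse for small $\tau$. Take $\tilde u=\Psi_\tau^\top W_\tau^{-1}z$. ∎

**Lemma 4.** *Under (H), there is $K$ with the following property. For every $X_0$, every $X^\dagger$ with $\|X^\dagger\|\le1/K$ and every $\varepsilon\le1/K$, a sampled state feedback achieves $\|X-X^\dagger\|\le K\varepsilon$ at a time independent of the attack. If $\operatorname{Re}\lambda(A)=0$, then $X^\dagger$ may be arbitrary.*

*Proof.* By [12] and controllability, a nominal control of amplitude $1/2$ steers the unattacked network from $X_0$ to $0$ and then to $X^\dagger$. Waiting at $0$ makes the total duration an integer.

At each integer time, measure the deviation $e$ from the nominal trajectory. Add the minimum-energy control that cancels $e$ in unit time, whose amplitude is $O(\|e\|)$. The next deviation is then due only to the last unit of attack, so it is $O(\varepsilon)$. For small $\varepsilon$, the added control has amplitude at most $1/2$. ∎
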